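\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\cs}{{\boldsymbol c}}
\newcommand{\xs}{{\boldsymbol x}}
\newcommand{\yt}{\tilde{\boldsymbol y}}
\newcommand{\yh}{\hat{\boldsymbol y}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\conv}{\operatorname{conv}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

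\begin{document}

\title{Necessary and Sufficient Conditions for Estimating the False Positive Rate of the Bayes Binary Classifier from Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The false positive rate (FPR) of the Bayes classifier measures the false alarms that remain when accuracy is maximal. Jeong, Cardone, and Dytso studied its estimation from noisy soft labels, assuming a compact feature space, a H\"older posterior, bounded continuous labels, and an identity for the class prior. We first give an estimator that converges almost surely on every separable metric space. It needs only integrable labels, unless the posterior equals $1/2$ with positive probability. For such ties, a slightly stronger moment and any prescribed modulus of continuity suffice. We then allow a general class of label distributions and an arbitrary family of moduli, and determine exactly when a consistent estimator exists. This happens if and only if the moduli have a common envelope or the label distributions satisfy a convex separation condition. Otherwise, no estimator has a smaller worst-case asymptotic error than the constant $1/2$. We give the corresponding criterion for measurable posteriors as well. In particular, the envelope is necessary with one binary label per feature, whereas two labels remove the need for any regularity.
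\end{abstract}

\section{Introduction}

A false alarm and a missed detection rarely have the same cost. To judge a binary classifier, it is therefore useful to know how the error of the Bayes classifier divides between the two. This division depends on the unknown data distribution and has to be estimated.

Soft labels, that is, values of the posterior class probability, were used to estimate the Bayes error in~\cite{ishida,jeong23}. Jeong, Cardone, and Dytso~\cite{source} carried this approach over to the false positive rate (FPR). Their most general result~\cite[Theorem~4]{source} asserts that a Nadaraya-Watson plug-in estimator based on noisy labels converges in probability. It assumes a compact feature space in $\RR^m$, a H\"older posterior, bounded continuous labels, and an identity for the class prior. Later work treats corrupted soft labels~\cite{ushio25}, the optimal balanced error and area under the ROC curve~\cite{ushio26}, and fairness-accuracy tradeoffs~\cite{sharma}. The targets there are optimal values, which do not depend on the decision taken at \emph{ties}, the features with posterior exactly $1/2$. The FPR does depend on it. The closely related probability of a sublevel set of a conditional mean is studied in~\cite{munch}, where the limit theorems exclude ties.

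In this paper, we replace the sufficient conditions of~\cite{source} by necessary and sufficient ones. Theorem~\ref{thm:unknown} gives one estimator that converges almost surely under much weaker assumptions. A new estimator is needed, because those of~\cite{source} can fail at ties (Example~\ref{ex:fail}). Our main result, Theorem~\ref{thm:main}, characterizes the combinations of noise and continuity assumptions under which the FPR has a consistent estimator. It divides noise classes into three types. The first requires no regularity of the posterior. For the second, continuity suffices but measurability does not. For the third, a family of moduli of continuity suffices if and only if it has an envelope. To our knowledge, no such characterization was previously available.

We build on several known ideas. Shifting a threshold by an offset to handle flat parts is analyzed by Rigollet and Vert~\cite{rigollet} for density level sets. Universally consistent classification in separable metric spaces is established in~\cite{hanneke,gyorfi}, and the tie-free part of Theorem~\ref{thm:unknown} is in the same spirit. General topological criteria for consistency go back to Le~Cam and Schwartz~\cite{lecam}. Searching through a countable decomposition of a hypothesis is an idea of Cover~\cite{cover}, developed by Dembo and Peres~\cite{dembo}. Our converse hides structure in cells that the sample cannot resolve, as do lower bounds for Bayes error estimation~\cite{antos}. Related pointwise impossibility results for conditional independence testing appear in~\cite{boeken,sutherland}, and~\cite{boeken} also gives positive results under equicontinuity.

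\noindent{\bf Notation.} We write $\one\{\cdot\}$ for an indicator, $t_+=\max\{t,0\}$, and $\conv$ for the convex hull. For a law $p$ on $\RR$, $m(p)$ is its mean and $\langle p,g\rangle=\int g\,{\rm d}p$. The total variation distance is $\TV(p,p')=\sup_A|p(A)-p'(A)|$. Truncation at level $k$ is $\tau_k(y)=\max\{-k,\min\{y,k\}\}$.

\begin{definition}
An estimator $T_n$ of $\rho(P)$ is \emph{consistent} on a model $\Pc$ if $T_n\to\rho(P)$ in probability under every $P\in\Pc$. It is \emph{strongly consistent} if the convergence is almost sure (a.s.).
\end{definition}

\section{Problem setting}

\subsection{FPR and ties}
The feature $\xs$ has law $\mu$ on a separable metric space $(\Xc,d)$, and its class is $\cs\in\{0,1\}$. The soft label at $x$ is the posterior $\eta(x)=\Pr(\cs=1\mid\xs=x)$. We call $x$ a tie if $\eta(x)=\half$. As in the FPR formula of~\cite{source}, the Bayes classifier assigns ties to class $1$. We always assume $\Pr(\cs=0)>0$, so that the FPR is
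\begin{equation}\label{eq:rho}
\rho=\frac{\EE[\one\{\eta(\xs)\ge\half\}(1-\eta(\xs))]}{\EE[1-\eta(\xs)]}.
\end{equation}

\begin{remark}\label{rem:prior}
It is assumed throughout~\cite{source} that
\begin{equation}\label{eq:prior}
\Pr(\cs=0)=\Pr(\eta(\xs)<\half).
\end{equation}
The left side minus the right side equals
\[
\Pr(\eta(\xs)\ge\half,\cs=0)-\Pr(\eta(\xs)<\half,\cs=1).
\]
Thus~\eqref{eq:prior} says that the two kinds of error are equally probable, each being half of the Bayes error. We assume~\eqref{eq:prior} only in Proposition~\ref{prop:prior}.
\end{remark}

\subsection{Noisy labels}
Given $\xs=x$, the observed label $\yt$ has law $q_x$, where $q$ is a Markov kernel. We assume
\begin{equation}\label{eq:noise}
\EE|\yt|<\infty,\qquad m(q_x)=\eta(x).
\end{equation}
The data $(\xs_i,\yt_i)$, $i\le n$, are the first $n$ terms of an i.i.d.\ sequence with law $P=\mu\otimes q$. Soft labels, binary labels, and averaged votes all satisfy~\eqref{eq:noise}. The noise may depend on $x$ in an arbitrary measurable way.

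\subsection{Regularity of the posterior}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

\begin{definition}
Let $\Omega$ be a nonempty family of moduli. A posterior $\eta$ is \emph{$\Omega$-continuous} if, for some $\omega\in\Omega$ and $C<\infty$,
\[
|\eta(x)-\eta(x')|\le C\,\omega(d(x,x'))\quad\text{for all }x,x'.
\]
A modulus $\omega_*$ is an \emph{envelope} of $\Omega$ if every $\omega\in\Omega$ satisfies $\limsup_{t\downarrow0}\omega(t)/\omega_*(t)<\infty$.
\end{definition}

The H\"older moduli $t^\beta$, $0<\beta\le1$, have the envelope
\begin{equation}\label{eq:omegaH}
\omega_{\rm H}(t)=\sum_{j\ge1}2^{-j}\min\{1,t^{1/j}\}.
\end{equation}
The family of all moduli has none, since $\sqrt{\omega_*}$ is a modulus whenever $\omega_*$ is.

\section{FPR estimate: Unknown noise}

In this section, the law of the noise is unknown. Fix a nested sequence of countable Borel partitions of $\Xc$, indexed by $k\ge1$, whose cells have diameter at most $2^{-k}$. Such a sequence exists by separability. Let $A_k(x)$ be the level-$k$ cell containing $x$. Let $\Dc_1$ and $\Dc_2$ hold the samples with odd and even indices, respectively.

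If at least $2^k$ features of $\Dc_2$ lie in $A_k(x)$, let $\hat\EE_{k,x}[g]$ be the average of $g$ over the labels of the \emph{first} $2^k$ of them. Let $\hat\eta_k(x)$ be the projection of $\hat\EE_{k,x}[\tau_k]$ onto $[0,1]$. An \emph{offset} $s_k(x)$ is a nonnegative measurable function of the same $2^k$ labels. Let $k_n(x)$ be the largest $k$ for which these quantities are available from $n$ samples. If there is none, put $k_n(x)=0$, with $\hat\eta_0=s_0=0$.

\begin{definition}
For odd $i\le n$, put $\yh_i=\hat\eta_{k_n(\xs_i)}(\xs_i)$ and $\hat s_i=s_{k_n(\xs_i)}(\xs_i)$. With $0/0=0$, our estimator is
\begin{equation}\label{eq:est}
\Psi_n=\frac{\sum_{i\text{ odd}}\one\{\yh_i+\hat s_i\ge\half\}(1-\yh_i)}{\sum_{i\text{ odd}}(1-\yh_i)}.
\end{equation}
\end{definition}

We begin with a deterministic offset.

\begin{theorem}\label{thm:unknown}
Fix a modulus $\omega_*$ and take
\begin{equation}\label{eq:offset1}
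s_k=\Big(\omega_*(2^{-k})+\frac1{\ln(1+k)}\Big)^{1/2}.
\end{equation}
Then $\Psi_n\to\rho$ a.s.\ for every distribution that satisfies~\eqref{eq:noise} and at least one of the following conditions:
\begin{enumerate}
\item $\mu(\eta=\half)=0$;
\item $\EE[|\yt|\ln(1+|\yt|)]<\infty$, and for $\mu$-almost every tie $x$ there is $C_x<\infty$ such that $\eta(x')\ge\half-C_x\,\omega_*(d(x,x'))$ for all $x'$ in a neighborhood of $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-unknown}.
\end{proof}

Taking $\omega_*=\omega_{\rm H}$, and using the discrete metric when $\Xc$ is countable, gives the next corollary. It contains the settings of Theorems~3 and~4 of~\cite{source}.

\begin{corollary}
Suppose that $\EE[|\yt|\ln(1+|\yt|)]<\infty$. If $\Xc$ is countable, or if $\eta$ is H\"older with any unknown exponent and constant, then $\Psi_n\to\rho$ a.s.
\end{corollary}

If one keeps the identity~\eqref{eq:prior}, then compactness, the H\"older condition, and the boundedness and continuity of the labels can all be dropped, even at ties.

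\begin{proposition}\label{prop:prior}
Under~\eqref{eq:prior} and~\eqref{eq:noise},
\[
\frac{\sum_{i\text{\rm\ odd}}\min\{\yh_i,1-\yh_i\}}{2\sum_{i\text{\rm\ odd}}(1-\yh_i)}\to\rho\quad\text{a.s.}
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-unknown}.
\end{proof}

The next example shows that Theorems~3 and~4 of~\cite{source}, as stated, need an additional hypothesis on ties.

\begin{example}\label{ex:fail}
Let $\Xc=\{0,1\}$, $\mu(\{0\})=\frac23$, $\eta(0)=\frac14$, and $\eta(1)=\half$. Add independent noise, uniform on $[-\frac18,\frac18]$. Then~\eqref{eq:prior} holds and $\rho=\frac14$. For a bandwidth below $1$, both denoisers of~\cite{source} average a label of $\Dc_1$ with the labels of $\Dc_2$ that have the same feature. By the central limit theorem, the noise terms of $\Dc_2$ at $x=1$ sum to less than $-\frac18$ with probability tending to $\half$. On this event every denoised label is below $\half$, and both estimators return $0$.
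\end{example}

\section{FPR estimate: Partially known noise}

We now ask whether regularity at ties is necessary, and whether knowledge of the noise can replace it. Fix a $\sigma$-finite measure $\lambda$ on the Borel sets of $\RR$, and identify laws with their densities in the separable Banach space $L^1(\lambda)$.

\begin{definition}\label{def:class}
A \emph{noise class} is a Borel set $\Cc\subset L^1(\lambda)$ of probability laws with means in $[0,1]$ such that:
\begin{enumerate}
\item $\sup_{p\in\Cc}\int|y|\ln(1+|y|)\,p({\rm d}y)<\infty$;
\item there is a Markov kernel $(Q_t)_{t\in[0,1]}$ with $Q_t\in\Cc$ and $m(Q_t)=t$.
\end{enumerate}
The model $\Pc(\Cc)$ consists of all $\mu\otimes q$ with $q_x\in\Cc$ for every $x$ and $\Pr(\cs=0)>0$. The model $\Pc(\Cc,\Omega)$ requires in addition that $\eta$ be $\Omega$-continuous.
\end{definition}

A known noise channel corresponds to $\Cc=\{Q_t:t\in[0,1]\}$. Larger classes describe noise that is partly unknown and varies with the feature. For $r\in(0,\half]$, put
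\begin{align*}
\Cc^=&=\{p\in\Cc:m(p)=\half\},\\
\Cc^-&=\{p\in\Cc:m(p)<\half\},\\
\Cc_r&=\{p\in\Cc:|m(p)-\half|\le r\}.
\end{align*}
Note that $\Cc_{1/2}=\Cc$. For $S\subset\Cc^=$ and $\alpha\in(0,1)$, let
\begin{equation}\label{eq:H}
H(S,\alpha,r)=\overline{(1-\alpha)\conv S+\alpha\conv\Cc_r},
\end{equation}
with closure in $L^1(\lambda)$. This set contains the label laws of cells that consist mostly of ties with laws in $S$. What matters is whether such a cell can imitate a cell with constant posterior below $\half$.

\begin{definition}
A set $S\subset\Cc^=$ is \emph{$r$-isolated} if $H(S,\alpha,r)\cap\Cc^-=\varnothing$ for some $\alpha\in(0,1)$. The class $\Cc$ is \emph{separating} if $\Cc^=$ is a countable union of $\half$-isolated sets. It is \emph{locally separating} if $\Cc^=$ is a countable union of sets, each $r$-isolated for some $r\in(0,\half]$.
\end{definition}

We can now state the main result.

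\begin{theorem}\label{thm:main}
Let $\Xc$ be an uncountable complete separable metric space, $\Cc$ a noise class, and $\Omega$ a nonempty family of moduli.
\begin{enumerate}
\item {\rm(Measurable posteriors):} The FPR has a consistent estimator on $\Pc(\Cc)$ if and only if $\Cc$ is separating.
\item {\rm(Continuous posteriors):} The FPR has a consistent estimator on $\Pc(\Cc,\Omega)$ if and only if $\Cc$ is locally separating or $\Omega$ has an envelope.
\end{enumerate}
In either part, if the condition holds, then $\Psi_n$ with a suitable offset is strongly consistent, and this is true on every separable metric space. If the condition fails, then for every atomless law $\mu$ on $\Xc$ and every estimator $T_n$,
\begin{equation}\label{eq:lower}
\sup_P\ \limsup_{n\to\infty}\ \EE_P|T_n-\rho(P)|\ \ge\ \half,
\end{equation}
where $P$ ranges over the members of the model with feature law $\mu$.
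\end{theorem}
\begin{proof}
See Sections~\ref{sec:pf-suff} and~\ref{sec:pf-nec}.
\end{proof}

The bound~\eqref{eq:lower} is attained by $T_n\equiv\half$. The distribution in it does not change with $n$, and the estimator may know $\mu$. On a countable $\Xc$, Theorem~\ref{thm:unknown} gives consistency for every noise class, so all complete separable feature spaces are covered.

\begin{remark}
These results concern consistency and give no rate. A uniform rate is impossible even for binary labels and constant posteriors: the FPR is $1$ for $\eta\equiv\half$ and $0$ for $\eta\equiv\half-\epsilon$, and at fixed $n$ the two sample laws merge as $\epsilon\to0$.
\end{remark}

The following examples show that all three types of noise class occur.

\begin{example}[Not locally separating]\label{ex:affine}
Suppose that $\Cc$ contains a channel of the form $Q_t=(1-t)Q_0+tQ_1$. Then
\[
(1-\alpha)Q_{1/2}+\alpha Q_{1/2-r}=Q_{1/2-\alpha r}\in\Cc^-,
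\]
so no set containing $Q_{1/2}$ is $r$-isolated for any $r$. Binary labels have this form. So do binary labels plus independent noise uniform on $[-\half,\half]$, which are bounded and continuous. Hence, for the label model of~\cite[Theorem~4]{source} without~\eqref{eq:prior}, the H\"older family can be replaced by $\Omega$ \emph{if and only if} $\Omega$ has an envelope. In particular, continuity of $\eta$ is not enough, even for uniform features on $[0,1]$.
\end{example}

\begin{example}[Separating]\label{ex:variance}
Suppose that the laws in $\Cc$ have uniformly bounded third absolute moments, and that each $p\in\Cc$ has second moment $\varphi(m(p))$. If $\varphi$ is differentiable and strictly convex on $[\half-r,\half+r]$, then $\Cc^=$ is $r$-isolated.

Indeed, by uniform integrability the first two moments are continuous on the closed convex hull of $\Cc$. Suppose that $p^-\in H(\Cc^=,\half,r)\cap\Cc^-$. Then $t=m(p^-)\in[\half-r,\half)$. Put
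\[
g(y)=y^2-\varphi(t)-\varphi'(t)(y-t).
\]
By strict convexity, $\langle p,g\rangle$ is nonnegative on $\Cc_r$ and equals a constant $\kappa>0$ on $\Cc^=$. It is therefore at least $\kappa/2$ on $H(\Cc^=,\half,r)$, which contradicts $\langle p^-,g\rangle=0$.

With $r=\half$ and $\varphi(t)=t^2+\sigma^2$, this shows that noise of known variance $\sigma^2$ is separating. Its shape may be unknown and may vary with $x$.
\end{example}

\begin{example}[Only locally separating]
For $t\in[0,1]$, put $u=t-\half$ and $v=2+u^2-8u^4$. Let $Q_t$ give mass $v/8\pm u/4$ to $\half\pm2$ and the remaining mass to $\half$. These masses are positive, $m(Q_t)=t$, and $\int(y-\half)^2Q_t({\rm d}y)=v$. Since $v$ is strictly convex for $|u|\le\frac18$, Example~\ref{ex:variance} shows that $\Cc=\{Q_t\}$ is locally separating.

Laws on these three points are affinely parametrized by their first two moments about $\half$. The point $(0,2)$, which represents $Q_{1/2}$, is interior to the quadrilateral with vertices $(\pm\half,\frac74)$ and $(\pm\frac14,\frac{65}{32})$, all of which represent members of $\Cc$. Thus every $H(\{Q_{1/2}\},\alpha,\half)$ contains $Q_t$ for all $t$ near $\half$, and $\Cc$ is not separating.
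\end{example}

Finally, we consider labels that average the votes of $M$ annotators. Example~\ref{ex:affine} covers $M=1$. For $M\ge2$, Example~\ref{ex:variance} applies with $\varphi(t)=t^2+t(1-t)/M$, and there is an explicit offset.

\begin{proposition}\label{prop:votes}
Let $M\ge2$, and let $M\yt$ be binomial with parameters $M$ and $\eta(\xs)$ given $\xs$. Put $g(y)=y(My-1)/(M-1)$ and
\begin{equation}\label{eq:offset3}
s_k(x)=\Big(\hat\EE_{k,x}[g]-\hat\eta_k(x)^2+\frac3k\Big)_+^{1/2}+\frac1k .
\end{equation}
Then $\Psi_n\to\rho$ a.s.\ for every separable metric space, every $\mu$, and every measurable $\eta$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-votes}.
\end{proof}

\section{Proofs of Main Results}

In Sections~\ref{sec:pf-unknown}, \ref{sec:pf-suff}, and~\ref{sec:pf-votes}, statements about a point $x$ are meant to hold with probability one, for $\mu$-almost every $x$.

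\subsection{Proofs of Theorem~\ref{thm:unknown} and Proposition~\ref{prop:prior}}\label{sec:pf-unknown}

There are countably many cells, so we may assume that $\mu(A_k(x))>0$ for all $k$. Then $k_n(x)\to\infty$. Write $\EE_{k,x}=\EE[\,\cdot\mid\xs\in A_k(x)]$.

Every open set is a countable union of cells, so the partitions generate the Borel $\sigma$-field. The dominated convergence theorem for conditional expectations~\cite[Sec.~4.6]{durrett} then gives the following: if $W_k\to W$ a.s.\ and $\EE\sup_k|W_k|<\infty$, then
\begin{equation}\label{eq:mart}
\EE_{k,x}[W_k]\to\EE[W\mid\xs=x].
\end{equation}

The $2^k$ labels used at level $k$ are i.i.d.\ with the law of $\yt$ given $\xs\in A_k(x)$, and they do not change with $n$. If $|g|\le k$, Hoeffding's inequality gives
\[
\Pr\big(|\hat\EE_{k,x}[g]-\EE_{k,x}[g(\yt)]|>1/k\big)\le2e^{-2^{k-1}/k^4}.
\]
Let $G_k$ be any deterministic set of at most $k+1$ such functions. By the Borel-Cantelli lemma, for all large $k$,
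\begin{equation}\label{eq:conc}
\max_{g\in G_k}\big|\hat\EE_{k,x}[g]-\EE_{k,x}[g(\yt)]\big|\le1/k.
\end{equation}
Applying~\eqref{eq:mart} and~\eqref{eq:conc} to $\tau_k(\yt)$, we obtain
\begin{equation}\label{eq:etahat}
\hat\eta_k(x)\to\eta(x).
\end{equation}

\begin{lemma}\label{lem:master}
For every continuous $w:[0,1]\to[0,1]$, the average of $w(\yh_i)$ over odd $i\le n$ converges a.s.\ to $\EE[w(\eta(\xs))]$. Moreover, $\Psi_n\to\rho$ a.s.\ provided that:
\begin{enumerate}
\item[(i)] if $\eta(x)<\half$, then $s_k(x)\to0$;
\item[(ii)] if $\eta(x)=\half$, then $\hat\eta_k(x)+s_k(x)\ge\half$ for all large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_k(x)\in[0,1]$ be a measurable function of the level-$k$ labels at $x$, and suppose that $u_k(x)\to u(x)$ with $u$ deterministic. By Fubini's theorem and dominated convergence,
\[
\int u_{k_n(x)}(x)\,\mu({\rm d}x)\to\int u\,{\rm d}\mu\quad\text{a.s.}
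\]
Given $\Dc_2$, the average of $u_{k_n(\xs_i)}(\xs_i)$ over odd $i$ differs from the integral on the left by more than $n^{-1/4}$ with probability at most $2e^{-\sqrt n}$. This bound is summable, so the average converges a.s.\ to $\int u\,{\rm d}\mu$.

The choice $u_k=w(\hat\eta_k)$ proves the first claim and handles the denominator of~\eqref{eq:est}. For the numerator, take $u_k=\one\{\hat\eta_k+s_k\ge\half\}(1-\hat\eta_k)$. By~\eqref{eq:etahat}, (i), (ii), and $s_k\ge0$, it converges to $\one\{\eta\ge\half\}(1-\eta)$. Now use~\eqref{eq:rho}.
\end{proof}

The offset~\eqref{eq:offset1} tends to zero, so (i) holds. Under condition~1) of Theorem~\ref{thm:unknown}, (ii) is vacuous. Assume condition~2), and let $x$ be a tie. For large $k$,
\[
\EE_{k,x}[\yt]=\EE_{k,x}[\eta(\xs)]\ge\half-C_x\,\omega_*(2^{-k}).
\]
Furthermore,
\[
\big|\EE_{k,x}[\yt-\tau_k(\yt)]\big|\le\frac{\EE_{k,x}[|\yt|\ln(1+|\yt|)]}{\ln(1+k)},
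\]
and the numerator is bounded in $k$ by~\eqref{eq:mart}. With~\eqref{eq:conc}, this gives $\hat\eta_k(x)\ge\half-C'_xs_k^2$ for some $C'_x<\infty$ and all large $k$. Since $s_k\to0$, (ii) follows. This proves Theorem~\ref{thm:unknown}.

Under~\eqref{eq:prior}, Remark~\ref{rem:prior} gives
\[
\rho=\frac{\EE[\min\{\eta(\xs),1-\eta(\xs)\}]}{2\,\EE[1-\eta(\xs)]}.
\]
Proposition~\ref{prop:prior} thus follows from the first claim of Lemma~\ref{lem:master}.

\subsection{Proof of Theorem~\ref{thm:main}: Sufficiency}\label{sec:pf-suff}

If $\Omega$ has an envelope, Theorem~\ref{thm:unknown} applies to all of $\Pc(\Cc,\Omega)$. In the remaining cases, write $\Cc^==\bigcup_{j\ge1}S_j$, where each $S_j$ is nonempty and $H_j=H(S_j,\alpha_j,r_j)$ is disjoint from $\Cc^-$. Here either all $r_j$ equal $\half$ (part~1), or $\eta$ is continuous (part~2).

Replacing $S_j$ by its closure in $\Cc^=$ does not change $H_j$. The set $B_j=\{x:q_x\in S_j\}$ then consists of the ties for which $q_x$ has distance zero from $S_j$. It is measurable, because $S_j$ is separable and $\TV(q_x,p)$ is a supremum over a countable algebra of sets. For bounded $g$, put
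\begin{align*}
b_j(g)&=\sup_{p\in H_j}\langle p,g\rangle\\
&=(1-\alpha_j)\sup_{p\in S_j}\langle p,g\rangle+\alpha_j\sup_{p\in\Cc_{r_j}}\langle p,g\rangle.
\end{align*}
The set $H_j$ is closed and convex. By the Hahn-Banach theorem, its complement is the union of the open sets $\{p:\langle p,g\rangle>b_j(g)\}$ over Borel $g$ with $|g|\le1$. Since $L^1(\lambda)$ is separable, countably many of them suffice. Merging these families over $j$ yields functions $g_1,g_2,\ldots$, bounded by $1$, such that
\begin{equation}\label{eq:witness}
\forall p\in\Cc^-\ \ \forall j\ \ \exists i:\quad\langle p,g_i\rangle>b_j(g_i).
\end{equation}

Say that an index $j\le k$ is \emph{accepted} at $(k,x)$ if
\[
\hat\EE_{k,x}[g_i]\le b_j(g_i)+1/k\quad\text{for all }i\le k.
\]
Define $s_k(x)=1/j$ for the least accepted $j$, and $s_k(x)=0$ if none is accepted. We check the conditions of Lemma~\ref{lem:master}, using~\eqref{eq:conc} with $G_k=\{\tau_k,g_1,\ldots,g_k\}$.

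(i) Let $\eta(x)<\half$. By~\eqref{eq:mart} and~\eqref{eq:conc}, $\hat\EE_{k,x}[g_i]\to\langle q_x,g_i\rangle$ for every $i$. By~\eqref{eq:witness}, each fixed $j$ is accepted only finitely often. Hence $s_k(x)\to0$.

(ii) Let $x$ be a tie, and choose $j$ with $x\in B_j$. By~\eqref{eq:mart}, $a_k=\mu(B_j\mid A_k(x))\to1$. For large $k$, we have $q_{x'}\in\Cc_{r_j}$ for every $x'\in A_k(x)$, because $r_j=\half$ or $\eta$ is continuous. Once also $a_k\ge1-\alpha_j$, every bounded $g$ satisfies
\begin{align*}
\EE_{k,x}[g(\yt)]&\le a_k\sup_{p\in S_j}\langle p,g\rangle+(1-a_k)\sup_{p\in\Cc_{r_j}}\langle p,g\rangle\\
&\le b_j(g),
\end{align*}
where the last step uses $S_j\subset\Cc_{r_j}$. By~\eqref{eq:conc}, $j$ is accepted for all large $k$, so $s_k(x)\ge1/j$. Since $\hat\eta_k(x)\to\half$, (ii) holds. This proves sufficiency.

\subsection{Proof of Theorem~\ref{thm:main}: Necessity}\label{sec:pf-nec}

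Projecting $T_n$ onto $[0,1]$ does not increase its error, so we assume $T_n\in[0,1]$. Consistency then implies convergence in mean. The space $\Xc$ contains a Cantor set~\cite[Cor.~6.5]{kechris} and hence carries an atomless law. It therefore suffices to prove~\eqref{eq:lower}. We treat two cases together, with $\delta\in(0,\half)$:
\begin{itemize}
\item \emph{Case 1:} $\Pc=\Pc(\Cc)$, and $\Cc$ is not separating. Put $r(\delta)=\half$.
\item \emph{Case 2:} $\Pc=\Pc(\Cc,\Omega)$, $\Cc$ is not locally separating, and $\Omega$ has no envelope. Put $r(\delta)=\delta$.
\end{itemize}
Fix an atomless $\mu$. Suppose, for a contradiction, that there is $\gamma\in(0,\half)$ such that every $P\in\Pc$ with feature law $\mu$ satisfies
\begin{equation}\label{eq:contra}
\limsup_{n\to\infty}\EE_P|T_n-\rho(P)|<\half-\gamma.
\end{equation}
We build one distribution that consists mostly of ties but, at infinitely many sample sizes, imitates a distribution with small FPR. The first lemma finds a set of tie laws within which this imitation can be repeated indefinitely.

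\begin{lemma}\label{lem:core}
There are a nonempty complete metric space $(\Theta,d_\Theta)$ and a continuous $f:\Theta\to\Cc^=$ such that, for every nonempty open $V\subset\Theta$ and every $\delta\in(0,\half)$,
\[
H(f(V),\delta,r(\delta))\cap\Cc^-\cap\Cc_{r(\delta)}\ne\varnothing.
\]
\end{lemma}
\begin{proof}
By Fatou's lemma, the moment bound of Definition~\ref{def:class} extends to the closed convex hull of $\Cc$. On this hull, $m$ is the uniform limit of the maps $p\mapsto\langle p,\tau_k\rangle$, so it is continuous. Thus $\Cc^=$ is a Borel set, and it contains $Q_{1/2}$. Also, every member of $H(S,\alpha,r)$ has mean within $r$ of $\half$.

Call a subset of $\Cc^=$ \emph{small} if it is a countable union of sets that are $\half$-isolated (Case~1), or $r$-isolated for some $r$ (Case~2). Subsets and countable unions of small sets are small, and $\Cc^=$ is not small.

Every nonempty Borel subset of a Polish space is a continuous image of the Baire space $\mathcal N=\mathbb N^{\mathbb N}$~\cite[Thm.~13.7]{kechris}. Let $f:\mathcal N\to\Cc^=$ be a continuous surjection. Let $G$ be the union of all open $O\subset\mathcal N$ for which $f(O)$ is small. Countably many of these sets cover $G$, so $f(G)$ is small. Hence $\Theta=\mathcal N\setminus G$ is nonempty and closed, and it is complete in the usual metric.

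If an open $O$ meets $\Theta$, then $f(O\cap\Theta)$ is not small. Otherwise $f(O)\subset f(O\cap\Theta)\cup f(G)$ would be small, forcing $O\subset G$. In particular, $f(O\cap\Theta)$ is not $r(\delta)$-isolated. So $H(f(O\cap\Theta),\delta,r(\delta))$ contains a member of $\Cc^-$, which lies in $\Cc_{r(\delta)}$ by the first paragraph.
\end{proof}

Call a kernel $q$ from $\Xc$ into $\Cc$ \emph{regular} if its mean $\eta$ is Lipschitz. Every modulus satisfies $\omega(t)\ge\omega(1)\min\{1,t\}$. Hence, in both cases, $\mu\otimes q\in\Pc$ whenever $q$ is regular and $\int(1-\eta)\,{\rm d}\mu>0$. The next lemma inserts prescribed laws into a regular kernel.

\begin{lemma}\label{lem:patch}
Let $q$ be regular, with $|\eta-\half|\le r$ on an open set $U$. Consider finitely many disjoint Borel sets $B_a$, open sets $O_a$ with $B_a\subset O_a\subset U$, and laws $p_a\in\Cc_r$. For every $\xi>0$, there are a regular kernel $q'$ with mean $\eta'$ and disjoint open sets $W_a\subset O_a$ such that:
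\begin{enumerate}
\item $q'=q$ off $U$, and $|\eta'-\half|\le r$ on $U$;
\item $q'_x=p_a$ for $x\in W_a$, and $\sum_a\mu(B_a\setminus W_a)\le\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
By inner regularity, there are compact $K_a\subset B_a$ with $\sum_a\mu(B_a\setminus K_a)\le\xi$. Choose $h>0$ so that the sets $\{x:d(x,K_a)<2h\}$ are disjoint and lie in the respective $O_a$, where $d(x,\varnothing)=\infty$. Put
\begin{align*}
W_a&=\{x:d(x,K_a)<h\},\\
\chi_a(x)&=\min\{1,(2-d(x,K_a)/h)_+\},\\
\eta'&=\Big(1-\sum_a\chi_a\Big)\eta+\sum_a\chi_a\,m(p_a).
\end{align*}
Then $\eta'$ is Lipschitz, equals $\eta$ off $U$, and equals $m(p_a)$ on $W_a$. On $U$, it is a convex combination of numbers within $r$ of $\half$. Let $q'_x$ be $q_x$ off $U$, $p_a$ on $W_a$, and $Q_{\eta'(x)}$ elsewhere.
\end{proof}

A \emph{state} $\Sigma$ consists of a regular kernel $q$, finitely many disjoint open sets $U_l\subset\Xc$, and points $\theta_l\in\Theta$, such that $q_x=f(\theta_l)$ on $U_l$. We write $U=\bigcup_lU_l$, $P=\mu\otimes q$, and $\theta(x)=\theta_l$ for $x\in U_l$. Every point of $U$ is a tie. Primes and superscripts mark the same objects for other states.

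\begin{lemma}\label{lem:round}
Let $\Sigma$ be a state with $\mu(U)\ge1-\gamma/4$, and let $0<\delta\le\gamma/2$. There are a state $\Sigma'$ and an integer $n\ge1/\delta$ such that:
\begin{enumerate}
\item[(a)] $U'\subset U$, $\mu(U\setminus U')\le4\delta$, and $q'=q$ off $U$;
\item[(b)] $d_\Theta(\theta'(x),\theta(x))\le\delta$ and $\TV(q'_x,q_x)\le\delta$ on $U'$;
\item[(c)] $|\eta'-\eta|\le r(\delta)$ everywhere;
\item[(d)] $\EE_{P'}[T_n]\le\half$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r(\delta)$.

1) {\em (Moving below the threshold).} Choose an open neighborhood $V_l$ of $\theta_l$ on which $d_\Theta(\cdot,\theta_l)\le\delta$ and $\TV(f(\cdot),f(\theta_l))\le\delta$. By Lemma~\ref{lem:core}, there is
\[
p_l^-\in H(f(V_l),\delta,r)\cap\Cc^-\cap\Cc_r.
\]
Apply Lemma~\ref{lem:patch} with $B_l=O_l=U_l$, the laws $p_l^-$, and tolerance $\delta$. We get a regular kernel $q^-$ that equals $p_l^-$ on an open set $W_l\subset U_l$. The union $W=\bigcup_lW_l$ satisfies $\mu(U\setminus W)\le\delta$.

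Put $P^-=\mu\otimes q^-$ and $u=\mu(\eta^-\ge\half)$, so that $u\le\gamma/4+\delta\le\gamma$. The numerator of~\eqref{eq:rho} is at most $u/2$, and the denominator exceeds the numerator by at least $(1-u)/2$. Hence $P^-\in\Pc$ and $\rho(P^-)\le u\le\gamma$. By~\eqref{eq:contra}, there is $n\ge1/\delta$ with $\EE_{P^-}[T_n]<\half$. Fix this $n$, and then $\xi\in(0,\delta)$ such that
\begin{equation}\label{eq:xi}
\EE_{P^-}[T_n]+(n^2+2n+\delta^{-2})\xi<\half.
\end{equation}

2) {\em (Restoring the ties).} By~\eqref{eq:H}, there are finitely supported laws $\pi_l$ on $V_l$ and $\nu_l$ on $\Cc_r$ such that
\[
\bar p_l=(1-\delta)\int f\,{\rm d}\pi_l+\delta\int p\,\nu_l({\rm d}p)
\]
satisfies $\TV(\bar p_l,p_l^-)\le\xi$. Since $\mu$ is atomless, each $W_l$ splits into finitely many Borel cells $B_a$ of mass at most $\xi$. Treat the cells $B_a\subset W_l$ independently, as follows. With probability $1-\delta$, \emph{keep} the cell, draw $\vartheta_a\sim\pi_l$, and set $p_a=f(\vartheta_a)$. Otherwise, \emph{discard} it and draw $p_a\sim\nu_l$. Let $P^*$ be the random distribution with feature law $\mu$ whose kernel is $p_a$ on $B_a$ and $q^-$ off $W$.

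Draw $n$ samples from $P^*$. The features are independent of the random choices above. With probability at least $1-n^2\xi$, no two of them share a cell. Given such features, and averaging over the choices, the labels are independent, with law $\bar p_l$ on $W_l$ and $q_x^-$ off $W$. Therefore
\begin{equation}\label{eq:mix}
\EE\big[\EE_{P^*}[T_n]\big]\le\EE_{P^-}[T_n]+(n^2+n)\xi.
\end{equation}
The total mass $Z$ of the discarded cells has mean at most $\delta$ and variance at most $\xi$. So $\Pr(Z>2\delta)\le\xi/\delta^2$. With~\eqref{eq:xi} and~\eqref{eq:mix}, we obtain
\[
\EE\big[\EE_{P^*}[T_n]+\one\{Z>2\delta\}\big]<\half-n\xi.
\]
We may thus fix an outcome with $Z\le2\delta$ and $\EE_{P^*}[T_n]<\half-n\xi$.

3) {\em (Smoothing).} Apply Lemma~\ref{lem:patch} to $q^-$ on $W$, with the cells $B_a$, the laws $p_a$, tolerance $\xi$, and $O_a=W_l$ for $B_a\subset W_l$. This gives a regular kernel $q'$ and open sets $W'_a$. Let $\Sigma'$ consist of $q'$ and the pairs $(W'_a,\vartheta_a)$ of the kept cells.

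The kernels of $P'$ and $P^*$ agree outside a set of mass at most $\xi$, so $\EE_{P'}[T_n]\le\EE_{P^*}[T_n]+n\xi$. This gives (d). Neither use of Lemma~\ref{lem:patch} changes the kernel off $U$, and $\mu(U\setminus U')\le\delta+Z+\xi\le4\delta$, which gives (a). For a kept cell in $W_l$, we have $W'_a\subset U_l$ and $\vartheta_a\in V_l$, which gives (b). Finally, $\eta=\half$ and $|\eta'-\half|\le r$ on $U$, which gives (c).
\end{proof}

We now iterate Lemma~\ref{lem:round}. Put $\delta_i=4^{-i}$, and choose $i_*\ge2$ with $4\sum_{i\ge i_*}\delta_i\le\gamma/4$. For each state $\Sigma$ with $\mu(U)\ge1-\gamma/4$ and each $i\ge i_*$, fix one outcome of Lemma~\ref{lem:round} for $\delta=\delta_i$, and denote the new state by $\Sigma[i]$. Let $\Sigma^{(0)}$ be a state with the single open set $U_1=\Xc$. By (a), all states
\begin{equation}\label{eq:tree}
\Sigma^{(0)}[i_1]\cdots[i_k],\qquad i_*\le i_1<\cdots<i_k,
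\end{equation}
are well defined and satisfy $\mu(U)\ge1-\gamma/4$.

\smallskip
{\em Choice of indices.} In Case~1, let $I=\{i:i\ge i_*\}$. In Case~2, we select the indices so that the limit has a modulus in $\Omega$. Only finitely many states~\eqref{eq:tree}, including $\Sigma^{(0)}$, have all their indices below $i$. Hence there is a nondecreasing sequence $L_i\ge1$ such that, for each such state $\Sigma$, the change $\Delta$ in the posterior from $\Sigma$ to $\Sigma[i]$ is $L_i$-Lipschitz. Put $t_i=2\delta_i/L_i$, which decreases to $0$. By (c),
\begin{equation}\label{eq:incr}
|\Delta(x)-\Delta(x')|\le2\delta_i\min\{1,d(x,x')/t_i\}.
\end{equation}
The function
\[
\omega_*(t)=\sum_{i\ge i_*}2^{1-i}\min\{1,t/t_i\}
\]
is a modulus. As it is not an envelope, some $\omega\in\Omega$ has $\limsup_{t\downarrow0}\omega(t)/\omega_*(t)=\infty$. Let
\[
I=\{i\ge i_*:\omega(t_i)\ge2^{-i}\}.
\]
This set is infinite. Otherwise, for all large $i$ and all $t\in[t_{i+1},t_i]$, we would have $\omega(t)\le\omega(t_i)<2^{-i}\le\omega_*(t)$. For $i\in I$, concavity and monotonicity give $\omega(t)\ge2^{-i}\min\{1,t/t_i\}$. Thus~\eqref{eq:incr} yields
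\begin{equation}\label{eq:incr2}
|\Delta(x)-\Delta(x')|\le2^{1-i}\omega(d(x,x')),\qquad i\in I.
\end{equation}

\smallskip
{\em Passage to the limit.} Choose $i_1<i_2<\cdots$ in $I$ recursively. Put $\Sigma^{(k)}=\Sigma^{(k-1)}[i_k]$, let $n_k\ge4^{i_k}$ be the sample size attached to this step, and take $i_{k+1}$ so large that
\begin{equation}\label{eq:fast}
n_k\,\delta_{i_{k+1}}\le1/k.
\end{equation}
Let $U^\infty=\bigcap_kU^{(k)}$. For $x\notin U^\infty$, the sequence $q_x^{(k)}$ is eventually constant by (a). For $x\in U^\infty$, the sequence $\theta^{(k)}(x)$ is Cauchy by (b), so $q_x^{(k)}$ converges in total variation to a member of $f(\Theta)\subset\Cc^=$. The limit $q^\infty$ is therefore a kernel into $\Cc$, and its mean $\eta^\infty$ is the pointwise limit of $\eta^{(k)}$.

In Case~2, summing~\eqref{eq:incr2} over the indices $i_k$ gives $|\eta^\infty(x)-\eta^\infty(x')|\le\omega(d(x,x'))$. In both cases, $\eta^\infty=\half$ on $U^\infty$, and $v=1-\mu(U^\infty)\le\gamma/4$. Hence $P^\infty=\mu\otimes q^\infty$ belongs to $\Pc$, and~\eqref{eq:rho} gives
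\begin{equation}\label{eq:rhoinf}
1-\rho(P^\infty)\le\frac{v}{v+(1-v)/2}\le\frac\gamma2.
\end{equation}

By (a) and (b), $\TV(P^{(k-1)},P^{(k)})\le5\delta_{i_k}$. Also, $P^{(k)}\to P^\infty$ in total variation by dominated convergence. It follows that $\TV(P^{(k)},P^\infty)\le10\,\delta_{i_{k+1}}$. Then (d) and~\eqref{eq:fast} give
\[
\EE_{P^\infty}[T_{n_k}]\le\half+10/k.
\]
Since $n_k\to\infty$, this and~\eqref{eq:rhoinf} imply
\[
\limsup_{n\to\infty}\EE_{P^\infty}|T_n-\rho(P^\infty)|\ge\half-\frac\gamma2,
\]
which contradicts~\eqref{eq:contra}. The proof of Theorem~\ref{thm:main} is complete.

\subsection{Proof of Proposition~\ref{prop:votes}}\label{sec:pf-votes}

Both $\yt$ and $g(\yt)$ lie in $[0,1]$, and $\EE[g(\yt)\mid\xs]=\eta(\xs)^2$. Put
\[
\bar\eta_k=\EE_{k,x}[\eta(\xs)],\qquad v_k=\EE_{k,x}[\eta(\xs)^2]-\bar\eta_k^2.
\]
By~\eqref{eq:mart}, $v_k\to0$. By~\eqref{eq:conc}, for large $k$ we have $|\hat\eta_k(x)-\bar\eta_k|\le1/k$ and $|\hat\EE_{k,x}[g]-\hat\eta_k(x)^2-v_k|\le3/k$. Hence the offset~\eqref{eq:offset3} satisfies
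\[
\sqrt{v_k}+1/k\le s_k(x)\le\sqrt{v_k+6/k}+1/k.
\]
The upper bound gives condition (i) of Lemma~\ref{lem:master}.

At a tie, $a_k=\mu(\eta=\half\mid A_k(x))\to1$ by~\eqref{eq:mart}. The Cauchy-Schwarz inequality gives
\[
(\bar\eta_k-\half)^2\le(1-a_k)\big(v_k+(\bar\eta_k-\half)^2\big).
\]
Once $a_k\ge\half$, this implies $|\bar\eta_k-\half|\le\sqrt{v_k}$. Therefore $\hat\eta_k(x)+s_k(x)\ge\bar\eta_k+\sqrt{v_k}\ge\half$ for large $k$. This is condition (ii), and Lemma~\ref{lem:master} proves the proposition.

\end{document}
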